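\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,fullpage}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\def\PP{\mathbb P}\def\EE{\mathbb E}\def\RR{\mathbb R}
\def\bX{\mathbf X}\def\bZ{\mathbf Z}\def\bW{\mathbf W}\def\bT{\mathbf T}
\def\bN{\mathbf N}\def\bG{\mathbf G}\def\by{\mathbf y}
\def\eps{\varepsilon}\def\beps{\bm\varepsilon}
\def\T{\top}\def\wh{\widehat}\def\wt{\widetilde}
\def\tr{{\rm tr}}\def\op{{\rm op}}\def\re{{\rm r_e}}
\def\sw{\Sigma_W}\def\sz{\Sigma_Z}\def\se{\sigma_\varepsilon}
\def\cV{\mathcal V}\def\cE{\mathcal E}\def\1{\mathbbm 1}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}

\title{Discriminant Functions along the Entire Principal Component Path in High-Dimensional Gaussian Latent Mixtures}
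\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regressing class labels on the first $r$ principal components gives a path of linear classifiers that ends in the minimum-norm interpolator. Under a latent Gaussian mixture model, we expand the excess risk simultaneously for all $r$, with the exact constant in the variance term. The dimension and the covariance spectrum are arbitrary, and the noise may have dependent coordinates. For $r$ up to a fixed fraction of the sample size $n$, we bound the variance term by an explicit function of the spectrum. The bound is sharp for every spectrum when the whitened noise has independent coordinates. With $K$ factors and well-conditioned noise in dimension $p$, each superfluous component costs order $1/\max(n,p)$, so that $K$ may be overestimated by a factor of order $1+p/n$ and no more. The intercept is estimated without a hold-out sample, even under interpolation. The main tool is a perturbation theorem that needs no eigenvalue gap. It shows that, for an arbitrary deterministic noise matrix, principal component regression treats the nonlinear part of the response as if it were independent noise.
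\end{abstract}

\noindent{\em Keywords:} Principal component regression, discriminant analysis, latent factor model, overestimated number of factors, interpolation, eigenvector perturbation, minimax optimal rate.

\section{Introduction}

Let $\bX$ be an $n\times p$ matrix of independent feature vectors, and let $\by\in\{0,1\}^n$ hold their class labels. A standard way to classify when $p$ is large is to regress the labels on the first $r$ principal components of $\bX$ and to threshold the fitted function. As $r$ grows, this principal component regression (PCR) traces out a path of classifiers. If $\bX$ has rank $n$, the path ends in the minimum-norm interpolator.

Suppose that the features are noisy linear measurements of $K$ latent factors that follow a Gaussian mixture. Two points of the path are known to be minimax optimal up to logarithms, under suitable conditions on the signal. \citet{BW23} treat $r=K$. \citet{BW24} treat $r=n$, provided that $p\gtrsim n^2/K$ and that the intercept is fitted on a second sample. They read their result as evidence that PCR classifiers tolerate a wrong value of $K$. In practice $K$ is unknown, and often not even well defined. The question behind both papers is therefore what happens at the value of $r$ that one actually uses.

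Partial answers exist for a linear response. \citet{BBSW21} give upper bounds for any $r$ in factor regression, and their variance term already improves as the $r$th singular value of $\bX$ grows. \citet{HW23} give upper bounds under effective rank conditions. \citet{GR24} compute the limiting risk for Gaussian designs with $p$ proportional to $n$. \citet{LTWX26} develop spectral theory for overestimated factor models when the number of retained components stays fixed. Bounds that are sharp for general spectra are known for the interpolator \citep{BLLT20}, and \citet{TCFB25} carry that analysis to ridge classifiers in mixture models.

Classification along the path poses a different problem. The residual of a label, after linear regression on the factors, has a conditional mean that is a nonlinear function of the factors. It cannot be treated as noise given $\bX$. Moreover, the components beyond the $K$th lie in the bulk of the noise spectrum. There the eigenvalue gaps are tiny, and the eigenvectors depend on the factors in a sensitive way. We have to show that they nevertheless do not align with the residual.

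\subsection{Our contributions}

Theorem \ref{thm:gapfree} solves this problem for every noise matrix, random or not. It shows that PCR acts on the residual as it would on independent noise, simultaneously for all $r$, up to an additive logarithmic error. It assumes no eigenvalue gap and no independence between the rows or columns of the noise.

Theorem \ref{thm:risk} deduces that the excess misclassification risk is $c_*\cV_r$, up to a bias term and explicit remainders. Here $c_*$ is an explicit constant and $\cV_r$ is the out-of-sample leverage of the first $r$ components. Theorem \ref{thm:price} evaluates $\cV_r$ for every spectrum. If $\gamma_1\ge\gamma_2\ge\cdots$ are the eigenvalues of ${\rm Cov}(X)$ and $r$ is at most a small multiple of $n$, then
\begin{equation}\label{eq:intro}
\cV_r\ \asymp\ \sum_{j=1}^r\frac{n\gamma_j^2+\sum_{l>n}\gamma_l^2}{\bigl(n\gamma_j+\sum_{l>n}\gamma_l\bigr)^2}.
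\end{equation}
Only the lower bound requires the whitened noise to have independent coordinates. Neither theorem needs $K$ to be small.

Corollary \ref{cor:factor} specializes these results to factor models. For isotropic noise, factors of strength $p$ and $p\gg n\gg K\gg\log^2n$, it gives the excess risk
\[
(1+o_\PP(1))\,c_*\left(\frac Kn+\frac{r-K}p\right)\qquad\text{uniformly in }K\le r\le n .
\]
Finally, \citet{BW24} found that the plug-in intercept degenerates at $r=n$. Proposition \ref{prop:intercept} shows that it moves to this degenerate value along a straight line in $r$. Extrapolating the line backwards removes the need for a hold-out sample, and it requires no knowledge of $K$.

Section \ref{sec:background} describes the model. Section \ref{sec:spurious} contains the perturbation theorem and the estimator of the intercept, and Section \ref{sec:rates} the risk bounds. The proofs are in Section \ref{sec:proofs}, and the concentration inequalities they use are in Section \ref{sec:aux}.

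\subsection{Notation}

We write $\varphi$ for the standard normal density and $\|v\|_Q^2=v^\T Qv$. For a matrix $M$, we write $\|M\|_\op$ and $\|M\|_F$ for its operator and Frobenius norms, $M^+$ for its Moore--Penrose inverse, and $\Pi_M$ for the projection onto its column space. The semidefinite order is $\preceq$, and $\re(M)=\tr(M)/\|M\|_\op$. A centered random vector $U$ is called $\sigma$-sub-Gaussian if $\EE\exp(u^\T U)\le\exp\{\sigma^2{\rm Var}(u^\T U)/2\}$ for all $u$.

``With high probability'' means with probability $1-O(n^{-c})$, where $c>0$ is arbitrary but fixed. Constants $C$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $c$ and on the quantities $\sigma$, $\pi_0$ and the bounds for $\Delta$ introduced below.

\section{Background}\label{sec:background}

We adopt the model of \citet{BW24}. The data are $n$ independent copies of $(X,Y)\in\RR^p\times\{0,1\}$, where
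\[
X=AZ+W
\]
and the following conditions hold.
\begin{itemize}
\item[(i)] $W$ is independent of $(Z,Y)$.
\item[(ii)] $Z\in\RR^K$ and $W\in\RR^p$ have mean zero and covariance matrices $\sz$ and $\sw$.
\item[(iii)] The deterministic matrix $A$ has rank $K$.
\item[(iv)] $Z\mid Y=k\sim N_K(\alpha_k,\Sigma_{Z|Y})$, with $\Sigma_{Z|Y}$ positive definite.
\item[(v)] $W$ is $\sigma$-sub-Gaussian.
\item[(vi)] The probabilities $\pi_k=\PP\{Y=k\}$ are fixed and positive, and $\Delta=\|\alpha_1-\alpha_0\|_{\Sigma_{Z|Y}^{-1}}$ is bounded away from zero and infinity.
\end{itemize}
One more condition is used only where we say so.
\begin{itemize}
\item[(vii)] $W=\sw^{1/2}\wt W$, where $\wt W$ has independent $\sigma$-sub-Gaussian coordinates of unit variance.
\end{itemize}
We allow $K=p$ and $W=0$. Classical Gaussian discriminant analysis with an arbitrary covariance matrix is therefore included.

Put $\beta=\pi_0\pi_1\sz^{-1}(\alpha_1-\alpha_0)$, and define
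\[
\rho=(\alpha_1-\alpha_0)^\T\beta=\frac{\pi_0\pi_1\Delta^2}{1+\pi_0\pi_1\Delta^2},\qquad s^2=\pi_0\pi_1\rho,\qquad \se^2=\pi_0\pi_1(1-\rho),
\]
\begin{equation}\label{eq:h}
\beta_0=h(\rho,\pi_1):=\rho\,\frac{\pi_1-\pi_0}2+(1-\rho)\,\pi_0\pi_1\log\frac{\pi_1}{\pi_0}.
\end{equation}
By \citet[Proposition 4 and display (3.2)]{BW23}, $\beta$ is the coefficient of the linear regression of $Y$ on $Z$, and the log posterior odds equal $(Z^\T\beta+\beta_0)/\se^2$. Our benchmark $R_z^*$ is the error of the Bayes rule $\1\{Z^\T\beta+\beta_0>0\}$.

Since our noise will be arbitrary, we can count the uninformative factors as noise. This is the usual canonical form of discriminant analysis \citep{Efron75}.

\begin{lemma}\label{lem:one}
Let $T=Z^\T\beta/s$, $\eps=(Y-\pi_1-Z^\T\beta)/\se$ and $a=\EE[XT]$. Then $(T,\eps)$ is centered with identity covariance, and $N=X-aT$ is independent of $(T,Y)$. The vector $(Y-\pi_1,Z,W)$ is $C$-sub-Gaussian.
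\end{lemma}
\begin{proof}
The first claim holds because $Z^\T\beta$ is the linear projection of $Y-\pi_1$ on $Z$ and has variance $s^2$. Let $\delta=\alpha_1-\alpha_0$. By (ii), $\alpha_0$ and $\alpha_1$ are multiples of $\delta$. So are $\sz\beta$ and $\Sigma_{Z|Y}\beta=(\sz-\pi_0\pi_1\delta\delta^\T)\beta$. Hence, given $Y$, the Gaussian vector $Z'=Z-\delta\,\beta^\T Z/\rho$ has mean zero, is uncorrelated with $T$, and has a covariance that does not depend on $Y$. Thus $N=AZ'+W$ is independent of $(T,Y)$. The last claim follows because $Z$ is the sum of $(Y-\pi_1)\delta$ and an independent Gaussian vector.
\end{proof}

We now define the path. Let $\nu_1\ge\dots\ge\nu_n$ be the eigenvalues of $\bX\bX^\T$, put $\nu_{n+1}=0$, and write the singular value decomposition as $\bX=\sum_k\sqrt{\nu_k}\,u_kv_k^\T$. We call $r\in\{1,\dots,n\}$ \emph{admissible} if $\nu_r>\nu_{r+1}$. This only says that the span of the first $r$ components is well defined. For such $r$, let
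\[
P_r=\sum_{k\le r}u_ku_k^\T,\qquad Q_r=\sum_{k\le r}v_kv_k^\T,\qquad \bX_r^+=\sum_{k\le r}\frac{v_ku_k^\T}{\sqrt{\nu_k}}.
\]
With $\wh\pi_0,\wh\pi_1$ the class frequencies, the PCR estimator is
\[
\wh\theta_r=\bX_r^+\wt\by,\qquad \wt\by=\by-\wh\pi_1\bm 1_n .
\]
Apart from the centering of the labels, $\wh\theta_n$ is the estimator of \citet{BW24}.

It remains to define the remainder in our bounds. Let $\Sigma={\rm Cov}(X)$ have eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$, with $\gamma_j=0$ for $j>p$. The population ridge vector and its bias are
\[
\theta_\tau=(\Sigma+\tau I)^+{\rm Cov}(X,Y),\qquad b(\tau)^2=\EE(X^\T\theta_\tau-Z^\T\beta)^2 .
\]
Let $\varkappa=a^\T\Sigma a/\|a\|_2^4\ge1$. Its reciprocal is the squared correlation between the Bayes score $T$ and the nearest-centroid score $a^\T X$. With $c_0\in(0,1/2)$ the constant of Lemma \ref{lem:cond}, put
\begin{equation}\label{eq:eta}
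k(r)=r\wedge\lfloor c_0n\rfloor,\qquad
\tau_k=\gamma_{k+1}+\frac1n\sum_{j>k}\gamma_j,\qquad
\eta_r=\frac{\log(n\varkappa)}{\sqrt n}+b(\tau_{k(r)}).
\end{equation}

\section{Superfluous components and estimation of the intercept}\label{sec:spurious}

\subsection{Superfluous components}

The next theorem does not use the mixture model. It applies to any response driven by $d$ factors, with $\eps$ its standardized linear residual. By Lemma \ref{lem:one}, classification only needs $d=1$, whatever the value of $K$.

\begin{thm}\label{thm:gapfree}
Let $\bX=\bT B^\T+\bN$, where $B\in\RR^{p\times d}$ has rank $d$, and both $B$ and $\bN\in\RR^{n\times p}$ are deterministic. Suppose that the rows of $(\bT,\beps)\in\RR^{n\times(d+1)}$ are independent, centered and $\sigma$-sub-Gaussian with identity covariance. Put
\[
L=\log\bigl(n+\|\bN B(B^\T B)^{-1}\|_\op^2\bigr),\qquad \zeta=d\sqrt{L(d+L)} .
\]
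Fix an ordered orthonormal eigenbasis of $\bN(I-\Pi_B)\bN^\T$, and let $\bar P_j$ project onto its leading $j$ vectors, with $\bar P_j=0$ for $j\le0$. Let $H$ be a deterministic matrix with $p$ columns. With high probability, for all admissible $r$,
\begin{align}
\|P_r-\bar P_{r-d}\|_F+\|(P_r-\bar P_{r-d})\beps\|_2&\lesssim\zeta,\label{eq:gf1}\\
\bigl|\,\|(I-P_r)\beps\|_2-\sqrt{n-r}\,\bigr|&\lesssim\zeta,\label{eq:gf2}\\
\bigl|\,\|H\bX_r^+\beps\|_2-\|H\bX_r^+\|_F\bigr|&\lesssim\zeta\,\bigl\|H(\bX^\T\bX+\nu_rI)^{-1/2}\bigr\|_\op.\label{eq:gf3}
\end{align}
The constants depend only on $\sigma$ and $c$.
\end{thm}

Each $\eps_i$ may be a deterministic function of the $i$th row of $\bT$. Still, \eqref{eq:gf2} and \eqref{eq:gf3} have the leading terms that one would obtain if $\beps$ were independent of $\bX$. The factors may be arbitrarily strong, and the gap $\nu_r-\nu_{r+1}$ arbitrarily small. By conditioning, $\bN$ may be any random matrix independent of $(\bT,\beps)$, including one with heavy tails or serially dependent rows.

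\subsection{Estimation of the intercept}

By \eqref{eq:h}, it suffices to estimate $\rho$. The plug-in estimate is the difference between the two class means of the fitted values $\bX\wh\theta_r$. It equals
\[
\wh\rho_r=\|P_r\wt\by\|_2^2/\|\wt\by\|_2^2 .
\]
Under interpolation $\wh\rho_n=1$, so the threshold falls midway between the two label codes. This is the inconsistency found by \citet{BW24}.

Let $r_0$ be the largest admissible $r\le n/2$. If there is none, put $r_0=0$, $P_0=0$ and $Q_0=0$. We use the classical adjusted $R^2$ at $r_0$ and define
\begin{equation}\label{eq:rule}
\wt\rho=0\vee\left(1-\frac{1-\wh\rho_{r_0}}{1-r_0/n}\right),\qquad
\wt\beta_0=h(\wt\rho,\wh\pi_1),\qquad
\wt g_r(x)=\1\{x^\T\wh\theta_r+\wt\beta_0>0\}.
\end{equation}
The same intercept serves for all $r$. If only one class is observed, we predict that class.

\begin{prop}\label{prop:intercept}
With high probability, for all admissible $r$,
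\[
\Bigl|\wh\rho_r-\rho-(1-\rho)\frac rn\Bigr|\lesssim\eta_r\qquad\text{and}\qquad|\wt\beta_0-\beta_0|\lesssim\eta_r .
\]
\end{prop}

The trailing half of the principal components thus does the work of a hold-out sample.

\begin{remark}[Interpolation]
If $\bX$ has rank $n$, then $\wt g_n$ has zero training error. Indeed, the fitted values are $\wh\pi_0$ on class $1$ and $-\wh\pi_1$ on class $0$. The intercept is a convex combination of $(\wh\pi_1-\wh\pi_0)/2$ and $\wh\pi_0\wh\pi_1\log(\wh\pi_1/\wh\pi_0)$, and both lie in $(-\wh\pi_0,\wh\pi_1)$.
\end{remark}

\section{Rates of convergence for the excess risk}\label{sec:rates}

Let $\PP_0$ and $\EE_0$ refer to a new observation, with the training data held fixed. The excess risk is $\cE_r=\PP_0\{\wt g_r(X)\ne Y\}-R_z^*$. Define
\[
\cV_r=\|\Sigma^{1/2}\bX_r^+\|_F^2=\sum_{k\le r}\frac{v_k^\T\Sigma v_k}{\nu_k},\qquad
c_*=\frac{1+\pi_0\pi_1\Delta^2}{2\pi_1\Delta}\,\varphi\!\left(\frac\Delta2-\frac1\Delta\log\frac{\pi_1}{\pi_0}\right),
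\]
and $\omega_r=\eta_r\sqrt{\nu_{k(r)}/\nu_r}$. Note that $\omega_r=\eta_r$ for $r\le c_0n$. In fixed dimension, $c_*/n$ is the cost of one uninformative coordinate to Fisher's rule \citep{Efron75}.

\begin{thm}\label{thm:risk}
With high probability, for all admissible $r$,
\begin{align}
\Bigl|\bigl\{\EE_0(X^\T\wh\theta_r-Z^\T\beta)^2\bigr\}^{1/2}-\se\sqrt{\cV_r}\Bigr|&\lesssim\omega_r,\label{eq:pred}\\
|\cE_r-c_*\cV_r|&\lesssim\omega_r^2+\omega_r\sqrt{\cV_r}+\cV_r^{3/2}.\label{eq:excess}
\end{align}
\end{thm}

Hence $\cE_r/\cV_r\to c_*$ whenever $\omega_r^2\ll\cV_r\ll1$. As the bounds are simultaneous, they hold for any data-dependent choice of $r$.

Next we evaluate $\cV_r$. For $j\le n$ with $\gamma_j>0$, put
\[
w_j=\frac{n\gamma_j^2+t_2}{(n\gamma_j+t_1)^2},\qquad\text{where}\quad t_1=\sum_{l>n}\gamma_l,\quad t_2=\sum_{l>n}\gamma_l^2 .
\]
Since $t_2\le\gamma_jt_1$, we have
\begin{equation}\label{eq:w}
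w_j\le\frac{\gamma_j}{n\gamma_j+t_1}\le\frac1n .
\end{equation}

\begin{thm}\label{thm:price}
With high probability, $\cV_r\lesssim\sum_{j\le r}w_j$ for all admissible $r\le c_0n$. Under {\rm(vii)}, also $\cV_r\gtrsim\sum_{j\le r}w_j$ for all these $r$.
\end{thm}

Suppose that $r\asymp n$ and that $k=\#\{j:n\gamma_j>t_1\}$ is at most $r/2$. Then the sum has the order $k/n+n\sum_{j>k}\gamma_j^2/(\sum_{j>k}\gamma_j)^2$. This is the form of the variance of the interpolator in \citet{BLLT20}. Theorem \ref{thm:price} shows how that variance accumulates along the path.

For factor models, let $\lambda_1\ge\dots\ge\lambda_K$ be the non-zero eigenvalues of $A\sz A^\T$. Suppose $\sw\ne0$, and put
\[
\kappa=\frac{\lambda_1}{\lambda_K},\qquad\xi=\frac{\lambda_K}{\|\sw\|_\op},\qquad
\bar\omega^2=\frac{\log^2(n\kappa)}n+\frac1\xi+\left(\frac{\re(\sw)}{n\xi}\right)^2 .
\]

\begin{cor}\label{cor:factor}
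{\rm(a)} With high probability, for all admissible $r\in[K,c_0n]$,
\begin{equation}\label{eq:factor}
\cE_r\lesssim\frac Kn+\frac{r-K}{n\vee\re(\sw)}+\bar\omega^2 .
\end{equation}

\noindent{\rm(b)} There is a constant $c_1>0$ such that, with high probability, for all admissible $r\in[K,c_1n]$,
\[
\cE_r+\bar\omega^2\gtrsim\frac{\lambda_{\min}(\sw)}{\|\sw\|_\op}\cdot\frac{r-K}{n\vee p}.
\]

\noindent{\rm(c)} Assume {\rm(vii)}, $K/n\to0$, $n/\re(\sw)\to0$ and $\re(\sw)/(n\xi)\to0$. With probability tending to one, $\bX$ has rank $n$ and \eqref{eq:factor} holds for all admissible $r\in[K,n]$. If also $n/\re(\sw^2)\to0$, then
\begin{equation}\label{eq:exact}
\cE_r=(1+o_\PP(1))\,c_*\left\{\frac Kn+(r-K)\frac{\tr(\sw^2)}{\tr(\sw)^2}\right\},
\end{equation}
uniformly over any range of admissible $r\in[K,n]$ on which the term in braces is $\gg\bar\omega^2$.
\end{cor}

\begin{remark}[Minimax optimality]
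Let $\sw$ have a bounded condition number. Suppose that $\kappa\asymp1$, $\log^2n\le K\ll n\wedge p$ and $\xi\gtrsim n/K+p/\sqrt{nK}$. Then $\bar\omega^2\lesssim K/n$, and $K/n$ is a minimax lower bound by \citet[Theorem 3]{BW23}. For $K\le r\le c_1n$, the classifier $\wt g_r$ attains this rate if and only if
\[
r\lesssim K\,(1+p/n).
\]
Under (vii) and $p\gg n$, the same is true up to $r=n$. The condition $p\gtrsim n^2/K$ of \citet{BW24} is therefore necessary for $\wt g_n$. Compared with their bound, \eqref{eq:factor} at $r=n$ needs no second sample and has neither powers of $\kappa$ nor multiplicative logarithms.
\end{remark}

\begin{remark}[Dependent noise can break the interpolator]
Condition (vii) cannot simply be dropped from part (c). Take $K=1$, $\pi_0=\pi_1$ and $p\ge n$. Let $W=0$ with probability $1/n$, and $W\sim N_p(0,\frac n{n-1}I)$ otherwise. Then (v) holds with $\sw=I$. With probability bounded away from zero, both classes occur, exactly one observation has $W_i=0$, and that observation has $Y_i=1$ and $T_i<0$. In that case $\bX$ has rank $n$ almost surely, and interpolation forces $a^\T\wh\theta_n<0$. The error is then at least $1/2$ for every intercept, however large $p$ and $\xi$ are.

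The same happens with uncentered labels. The proof in \citet{BW24} uses (vii) tacitly, through the Hanson--Wright inequality. Part (a) shows that stopping at $r\le c_0n$ removes the need for it.
\end{remark}

\begin{remark}[Limitations]
We bound the bias only from above, so the constant $c_*$ is identified only where the variance dominates. The term $\log^2(n\varkappa)/n$ also leaves a logarithmic gap to the minimax rate when $K\ll\log^2n$. We do not claim that the power of $L$ in Theorem \ref{thm:gapfree} is optimal.
\end{remark}

\subsection{Technical difficulties in the proof of Theorem \ref{thm:gapfree}}

The usual tools do not give Theorem \ref{thm:gapfree}. The Davis--Kahan inequality divides the size of the perturbation, which is large, by a gap that may be arbitrarily small. Rotation invariance requires Gaussian noise. Local laws \citep{KY17} require independent entries and a regular spectrum. The argument of \citet{BW24} rests on the identity $\bX\bX^+=I$, which holds only at $r=n$.

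We start instead from the classical fact that the eigenvectors of a low-rank update form a Cauchy-like matrix in the old eigenbasis \citep{BNS78}. The block of this matrix that crosses the cut at $r$ has operator norm at most one. After a rescaling, its columns depend monotonically on the eigenvalue. They can therefore be sorted into logarithmically many groups, each close to a matrix of rank $d$. The same monotonicity allows a union bound over all possible eigenvalues.

Related logarithms occur in the orthogonality catastrophe of \citet{And67}, and in bounds for the numerical rank of Cauchy matrices \citep{BT17}. The latter bounds involve the logarithm of the gap. Grouping by a determinant avoids this.

\section{Main proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:gapfree}}

Define $\bX_0=\bN(I-\Pi_B)$, $M=\bX_0\bX_0^\T$, $F=\bN B(B^\T B)^{-1}$ and $S=\bT+F$. Only $S$ is random. Since $\bX_0B=0$,
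\begin{equation}\label{eq:update}
\bX=\bX_0+SB^\T,\qquad \bX_0\bX^\T=M,\qquad \bX\bX^\T=M+SB^\T BS^\T .
\end{equation}
Let $\mu_1\ge\dots\ge\mu_n$ and $e_1,\dots,e_n$ be the eigenvalues and the chosen eigenvectors of $M$.

We say that a matrix $R$ is \emph{of Cauchy type} if its columns have the form
\[
R_k=\sum_{j\in J}\frac{e_je_j^\T Sx_k}{z_k-\mu_j},\qquad x_k\in\RR^d,\quad z_k\in\RR,
\]
where, for some $i$, one of the following holds:
\begin{itemize}
\item $J=\{i+1,\dots,n\}$ and $z_k>\mu_{i+1}$ for all $k$;
\item $J=\{1,\dots,i\}$ and $z_k<\mu_i$ for all $k$.
\end{itemize}
For a matrix $E$ with $n$ columns, write $\tn E=\|E\|_F+\|E\beps\|_2$. This is a norm, and $\tn{E'E}\le\|E'\|_\op\tn E$.

\begin{lemma}\label{lem:cauchy}
With high probability, every matrix $R$ of Cauchy type with $\|R\|_\op\le1$ satisfies $\tn{R^\T}\lesssim\zeta$.
\end{lemma}

We prove the lemma in Section \ref{sec:cauchy}, and first derive the theorem. Let $r$ be admissible and $q=(r-d)\vee0$. By \eqref{eq:update} and Weyl's inequalities,
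\begin{equation}\label{eq:interlace}
\mu_{r+1}\le\nu_{r+1}<\nu_r\le\mu_q ,
\end{equation}
where the first inequality is omitted if $r=n$, and the last if $q=0$.

\paragraph{Left singular vectors.}
Complete the $u_k$ to an eigenbasis of $\bX\bX^\T$. By \eqref{eq:update},
\[
(\nu_kI-M)u_k=S\,(B^\T BS^\T u_k).
\]
In view of \eqref{eq:interlace}, the matrices $(I-\bar P_r)(u_1,\dots,u_r)$ and $\bar P_q(u_{r+1},\dots,u_n)$ are of Cauchy type, unless they are zero or empty. Both have operator norm at most one. Also, $\bar P_r-\bar P_q$ is one of $n$ deterministic projections of rank at most $d$, so that $\tn{\bar P_r-\bar P_q}\lesssim\sqrt{d+L}$ by Lemma \ref{lem:hw}. Lemma \ref{lem:cauchy} now gives
\begin{equation}\label{eq:left}
\tn{P_r(I-\bar P_q)}+\tn{(I-P_r)\bar P_q}\lesssim\zeta .
\end{equation}
The difference of these two matrices is $P_r-\bar P_q$, which proves \eqref{eq:gf1}. By Lemma \ref{lem:hw}, $\|(I-\bar P_j)\beps\|_2=\sqrt{n-j}+O(\sqrt L)$ for all $0\le j\le n$. This proves \eqref{eq:gf2}, including its analogue for $r=0$.

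\paragraph{Right singular vectors.}
Define the deterministic matrix
\[
\Theta_q=\bX_0^\T\sum_{j\le q}\mu_j^{-1}e_je_j^\T .
\]
It is the PCR map of the noise alone. By \eqref{eq:update} and \eqref{eq:interlace},
\begin{equation}\label{eq:Theta}
\bX\Theta_q=\bar P_q,\qquad \|\Theta_q\|_\op^2\le1/\nu_r .
\end{equation}
Let $v$ be an eigenvector of $\bX^\T\bX$ with eigenvalue $z\le\nu_{r+1}$, possibly zero. Multiplying $\bX^\T\bX v=zv$ by $\bX_0$ gives $(zI-M)\bX_0v=MSB^\T v$. Hence
\[
\Theta_q^\T v=\sum_{j\le q}\frac{e_je_j^\T SB^\T v}{z-\mu_j}.
\]
Let $v$ run through an orthonormal eigenbasis of the range of $I-Q_r$. The vectors $\sqrt{\nu_r}\,\Theta_q^\T v$ then form a matrix of Cauchy type, with operator norm at most one by \eqref{eq:Theta}. Therefore
\begin{equation}\label{eq:right}
\sqrt{\nu_r}\,\tn{(I-Q_r)\Theta_q}\lesssim\zeta .
\end{equation}

\paragraph{Conclusion.}
Since $\bX_r^+\bar P_q=\bX_r^+\bX\Theta_q=Q_r\Theta_q$, we have
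\[
\bX_r^+-\Theta_q=\bX_r^+P_r(I-\bar P_q)-(I-Q_r)\Theta_q .
\]
Let $\Gamma=(\bX^\T\bX+\nu_rI)^{1/2}$. Then $\|\Gamma\bX_r^+\|_\op^2\le2$ and $\|\Gamma(I-Q_r)\|_\op^2\le2\nu_r$. By \eqref{eq:left} and \eqref{eq:right},
\[
\tn{H(\bX_r^+-\Theta_q)}\lesssim\zeta\,\|H\Gamma^{-1}\|_\op .
\]
Moreover, $\|\Gamma\Theta_q\|_\op^2\le2$ by \eqref{eq:Theta}. Lemma \ref{lem:hw}, applied to the at most $n$ deterministic matrices $H\Theta_q$, gives
\[
\bigl|\,\|H\Theta_q\beps\|_2-\|H\Theta_q\|_F\bigr|\lesssim\sqrt L\,\|H\Theta_q\|_\op\lesssim\sqrt L\,\|H\Gamma^{-1}\|_\op .
\]
The last two displays prove \eqref{eq:gf3}.\qed

\subsubsection{Proof of Lemma \ref{lem:cauchy}}\label{sec:cauchy}

The proof uses only that $M$ is symmetric. Replacing $M$ by $-M$ exchanges the two kinds of index set, so we treat $J=\{i+1,\dots,n\}$.

Let $m=\lceil C_0(d+L)\rceil\ge16$, with $C_0$ a large constant. By Lemma \ref{lem:hw}, with high probability,
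\begin{equation}\label{eq:window}
\sum_{j\in J_0}(e_j^\T\beps)^2\le4m\quad\text{for every set $J_0$ of at most $m$ consecutive indices.}
\end{equation}
If $|J|\le m$, this gives $\tn{R^\T}\le3\sqrt m$ at once. So assume $|J|>m$, and in particular $n>m$.

For $z>\mu_{i+1}$, define
\[
D_i(z)=\sum_{j>i}\min\left\{1,\frac{z-\mu_{i+m}}{z-\mu_j}\right\}e_je_j^\T .
\]
The coefficients lie in $[0,1]$ and are nondecreasing in $z$. The first $m$ of them equal one.

\paragraph{Step 1: a uniform bound.}
We claim that, with high probability, for all $i$ and $z$ as above and all $x\in\RR^d$,
\begin{equation}\label{eq:uniform}
\|D_i(z)Sx\|_2\ge\|x\|_2,\qquad |\beps^\T D_i(z)Sx|\le15\sqrt m\,\|D_i(z)Sx\|_2 .
\end{equation}
First fix $D=D_i(z)$, so that $\|D\|_\op\le1$ and $\|D\|_F^2\ge m$. There is a constant $c'>0$, independent of $C_0$, such that outside an event of probability $C\,81^de^{-c'm}$,
\begin{align*}
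\bigl\|\bT^\T D^2\bT-\|D\|_F^2I\bigr\|_\op&\le\tfrac12\|D\|_F^2,&
\|\bT^\T D\beps\|_2&\le\sqrt m\,\|D\|_F,\\
\|\Pi_{DF}D\bT\|_\op&\le\tfrac12\sqrt m,&
\|\Pi_{DF}\beps\|_2&\le\sqrt m .
\end{align*}
Each bound reduces to fixed unit vectors by means of $1/4$-nets in at most two spaces of dimension at most $d$. For a fixed unit vector $x$, the first bound is Lemma \ref{lem:hw} applied to $\bT x$. The second follows from the same lemma and the identity
\[
4(\bT x)^\T D\beps=(\bT x+\beps)^\T D(\bT x+\beps)-(\bT x-\beps)^\T D(\bT x-\beps),
\]
in which both quadratic forms have mean $2\tr(D)$. The last two are sub-Gaussian tail bounds for linear forms, because $\Pi_{DF}$ is deterministic and has rank at most $d$.

Under these four bounds, for all $x$,
\[
\|DSx\|_2\ge\|(I-\Pi_{DF})D\bT x\|_2\ge\tfrac12\|D\|_F\|x\|_2\ge2\|x\|_2 .
\]
Consequently $\|DFx\|_2\le\|DSx\|_2+2\|D\|_F\|x\|_2\le5\|DSx\|_2$, and
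\[
|\beps^\T DSx|\le\sqrt m\,\bigl(\|D\|_F\|x\|_2+\|DFx\|_2\bigr)\le7\sqrt m\,\|DSx\|_2 .
\]

To make this uniform, note that monotonicity gives
\[
\|D_i(z)-D_i(z')\|_\op\le|\tr D_i(z)-\tr D_i(z')| .
\]
The traces lie in $[0,n]$. Hence the matrices $D_i(z)$ have a deterministic subfamily of at most $20e^{3L}$ members that approximates each of them within $e^{-L}/9$ in operator norm. For $C_0$ large, the preceding bounds hold on the whole subfamily with high probability.

Likewise $\|\bT\|_\op\vee\|\beps\|_2\le2\sqrt n$ with high probability. Then $\|S\|_\op$ and $1+\|\beps\|_2$ are both at most $3e^{L/2}$. Passing from $D_i(z)$ to its approximation therefore changes $\|DSx\|_2$ and $\beps^\T DSx$ by at most $\|x\|_2$. This proves \eqref{eq:uniform}.

\paragraph{Step 2: reduction to the Frobenius norm.}
Put $x_k'=x_k/(z_k-\mu_{i+m})$ and $\wt R_k=D_i(z_k)Sx_k'$. In the basis $(e_j)$, the vectors $R_k$ and $\wt R_k$ agree outside $J_0=\{i+1,\dots,i+m\}$. On $J_0$, each coordinate of $\wt R_k$ is that of $R_k$ times a number in $[0,1]$. So $\wt R_k$ and $R_k-\wt R_k$ have norm at most $\|R_k\|_2$. By \eqref{eq:window} and \eqref{eq:uniform}, $|\beps^\T R_k|\le17\sqrt m\,\|R_k\|_2$. Thus
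\begin{equation}\label{eq:toF}
\|R^\T\beps\|_2\le17\sqrt m\,\|R\|_F .
\end{equation}

\paragraph{Step 3: grouping the columns.}
The $d\times d$ matrix $\Omega(z)=S^\T D_i(z)^2S$ is nondecreasing in $z$, and $I\preceq\Omega(z)\preceq9e^LI$. Divide the range of $\log\det\Omega$ into $O(dL)$ intervals of length $\log(4/3)$. Group the columns of $R$ according to the interval that contains $\log\det\Omega(z_k)$.

Consider one group, with submatrix $R'$, and let $z$ be the smallest $z_k$ in it. For every $k$ in the group, $\Omega(z)\preceq\Omega(z_k)$ and the determinants differ by a factor of at most $4/3$. Hence $\Omega(z_k)\preceq\frac43\Omega(z)$. Since $(g'-g)^2\le g'^2-g^2$ for $0\le g\le g'$,
\[
\|\wt R_k-D_i(z)Sx_k'\|_2^2\le x_k'^\T\{\Omega(z_k)-\Omega(z)\}x_k'\le\tfrac14\|\wt R_k\|_2^2\le\tfrac14\|R_k\|_2^2 .
\]
The vectors $D_i(z)Sx_k'$ lie in a space of dimension at most $d$. Therefore $(I-\bar P_{i+m})R'$ is within Frobenius distance $\frac12\|R'\|_F$ of a matrix of rank at most $d$. Its singular values are at most one, so the Eckart--Young theorem gives
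\[
\|(I-\bar P_{i+m})R'\|_F^2\le d+\tfrac14\|R'\|_F^2 .
\]
We sum over the groups and add $\|\bar P_{i+m}R\|_F^2\le m$, to obtain
\[
\|R\|_F^2\le m+Cd^2L+\tfrac14\|R\|_F^2 .
\]
Thus $\|R\|_F^2\lesssim d^2L$, and \eqref{eq:toF} completes the proof.\qed

\subsection{Proofs of Proposition \ref{prop:intercept} and Theorem \ref{thm:risk}}

By Lemma \ref{lem:one}, we may apply Theorem \ref{thm:gapfree} conditionally on $\bN$, with $d=1$ and $B=a$. We do so for $H=\Sigma^{1/2}$ and for $H=a^\T$. Since $\EE\|\bN a\|_2^2\le n\varkappa\|a\|_2^4$, Markov's inequality gives $\zeta\lesssim\log(n\varkappa)$ with high probability. All bounds below hold simultaneously in $r$, with high probability.

Let $r$ be admissible, and write $k=k(r)$ and $\tau=\tau_k$. By Lemma \ref{lem:cond},
\begin{equation}\label{eq:reg}
\nu_{k+1}\lesssim n\tau,\qquad
n\Sigma\preceq C(\bX^\T\bX+\nu_{k+1}I)\preceq C\frac{\nu_k}{\nu_r}(\bX^\T\bX+\nu_rI).
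\end{equation}
Decompose the labels as
\begin{equation}\label{eq:labels}
\wt\by=\bX\theta_\tau+\se\beps+\mathbf f,\qquad
\mathbf f=\bZ\beta-\bX\theta_\tau+(\pi_1-\wh\pi_1)\bm 1_n .
\end{equation}
There are at most $n$ values of $\tau$, all deterministic. Lemma \ref{lem:cov} and Hoeffding's inequality thus give $|\wh\pi_1-\pi_1|\lesssim\sqrt{\log(n)/n}$ and $\|\mathbf f\|_2\lesssim\sqrt n\,\eta_r$.

\paragraph{Bias.}
We compare PCR with ridge regression, as \citet{DFKU13} did for a fixed design. Let $j\in\{r,r_0\}$ and $v=(I-Q_j)\theta_\tau$. The definition of $r_0$ gives $\nu_{r_0+1}=\nu_{\lfloor n/2\rfloor+1}$, so $\nu_{j+1}\le\nu_{k+1}$ in both cases. Also $\tau\theta_\tau=\EE[X(Z^\T\beta-X^\T\theta_\tau)]$. By \eqref{eq:reg} and the Cauchy--Schwarz inequality,
\[
\|v\|_\Sigma^2+\frac1n\|\bX v\|_2^2\lesssim\tau\|v\|_2^2=\tau\,v^\T\theta_\tau\le\|v\|_\Sigma\,b(\tau).
\]
Since $\bX v=(I-P_j)\bX\theta_\tau$, we conclude that
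\begin{equation}\label{eq:bias}
\|(I-Q_j)\theta_\tau\|_\Sigma+n^{-1/2}\|(I-P_j)\bX\theta_\tau\|_2\lesssim b(\tau).
\end{equation}

\paragraph{Intercept.}
We may assume $\eta_r\le1$, as the quantities in Proposition \ref{prop:intercept} are bounded. By \eqref{eq:gf2}, \eqref{eq:labels} and \eqref{eq:bias},
\[
\|(I-P_j)\wt\by\|_2=\se\sqrt{n-j}+O(\sqrt n\,\eta_r).
\]
Square this and divide by $\|\wt\by\|_2^2=n\wh\pi_0\wh\pi_1$, to get $1-\wh\rho_j=(1-\rho)(1-j/n)+O(\eta_r)$. The case $j=r$ is the first claim. The case $j=r_0\le n/2$ gives $|\wt\rho-\rho|\lesssim\eta_r$. The second claim follows because $h$ is locally Lipschitz. This proves Proposition \ref{prop:intercept}.

\paragraph{Prediction.}
By \eqref{eq:labels},
\[
\wh\theta_r=\theta_\tau-(I-Q_r)\theta_\tau+\bX_r^+\mathbf f+\se\bX_r^+\beps .
\]
By \eqref{eq:reg}, both $\Sigma^{1/2}\bX_r^+$ and $\Sigma^{1/2}(\bX^\T\bX+\nu_rI)^{-1/2}$ have squared operator norm $O(\nu_k/(n\nu_r))$. Together with \eqref{eq:bias}, this gives
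\begin{equation}\label{eq:approx}
\EE_0\bigl(X^\T\wh\theta_r-Z^\T\beta-\se X^\T\bX_r^+\beps\bigr)^2\lesssim\omega_r^2 .
\end{equation}
Inequality \eqref{eq:gf3} with $H=\Sigma^{1/2}$ gives $\|\bX_r^+\beps\|_\Sigma=\sqrt{\cV_r}+O(\omega_r)$. This proves \eqref{eq:pred}.

Since $aa^\T\preceq\Sigma$, the same inequality with $H=a^\T$ gives $|a^\T\bX_r^+\beps|\lesssim\omega_r$. Put $\wh s=a^\T\wh\theta_r$ and $U=N^\T\wh\theta_r$, so that $X^\T\wh\theta_r-Z^\T\beta=(\wh s-s)T+U$. Taking the covariance with $T$ of the variable in \eqref{eq:approx}, and then using \eqref{eq:pred}, we find
\begin{equation}\label{eq:sU}
|\wh s-s|\lesssim\omega_r,\qquad(\EE_0U^2)^{1/2}=\se\sqrt{\cV_r}+O(\omega_r).
\end{equation}

\paragraph{Classification.}
If $\omega_r$ exceeds a small constant, then \eqref{eq:excess} is trivial, because $\cE_r\le1$ and $\cV_r\le1+\cV_r^{3/2}$. So we may assume $\omega_r\le1$ and $\wh s\ge s/2$.

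Let $\Lambda=(sT+\beta_0)/\se^2$ be the log posterior odds. Given $Y=y$, it is normal with mean $\log(\pi_1/\pi_0)+(y-\frac12)\Delta^2$ and variance $\Delta^2$. Its conditional densities satisfy $\pi_1f_1(u)=e^u\pi_0f_0(u)$. Let $\Psi(u)$ be the error of the rule $\1\{\Lambda+u>0\}$. Then
\[
\Psi(0)=R_z^*,\qquad\Psi'(u)=\pi_0f_0(-u)(1-e^{-u}),\qquad\Psi''(0)=\pi_0f_0(0)=2\se^2c_*,
\]
and $\Psi'''$ is bounded.

Our classifier is $\1\{\Lambda+\Xi>0\}$, where
\[
\Xi=\se^{-2}\bigl\{(s/\wh s)(U+\wt\beta_0)-\beta_0\bigr\}
\]
is independent of $(T,Y)$ under $\PP_0$. Taylor's theorem gives
\[
\cE_r=\EE_0\Psi(\Xi)-\Psi(0)=\se^2c_*\EE_0\Xi^2+O(\EE_0|\Xi|^3).
\]
The variable $U$ is centered and $C$-sub-Gaussian. By \eqref{eq:sU} and Proposition \ref{prop:intercept},
\[
\se^2\,\EE_0\Xi^2=\cV_r+O\bigl(\omega_r^2+\omega_r\sqrt{\cV_r}+\omega_r\cV_r\bigr),\qquad
\EE_0|\Xi|^3\lesssim\omega_r^3+\cV_r^{3/2}.
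\]
As $\omega_r\cV_r\le\omega_r^3+\cV_r^{3/2}$, this proves \eqref{eq:excess}.\qed

\subsection{Proof of Theorem \ref{thm:price}}

As in \citet{BLLT20}, we split the spectrum into a head and a tail. For $\gamma_j>0$, let $g_j=\gamma_j^{-1/2}\bX\phi_j$, where $\phi_j$ is the $j$th eigenvector of $\Sigma$. Put $g_j=0$ otherwise. Then $\bX\bX^\T=\sum_j\gamma_jg_jg_j^\T$ and
\[
\cV_r=\sum_{i\le r}\frac{\psi(u_i)}{\nu_i^2},\qquad\text{where}\quad\psi(u)=\sum_j\gamma_j^2(g_j^\T u)^2 .
\]

\paragraph{Upper bound.}
Let $k$ be the number of $j\le r$ with $n\gamma_j>t_1$. Then
\begin{equation}\label{eq:wlow}
w_j\ge\frac1{4n}\quad(j\le k),\qquad w_j\ge\frac{n\gamma_j^2+t_2}{4t_1^2}\quad(k<j\le r).
\end{equation}
Lemma \ref{lem:cond} gives $\|\Sigma^{1/2}\bX_r^+\|_\op^2\lesssim1/n$. So $\cV_r\lesssim r/n$, which settles the case $k=r$.

Now let $k<r$. In the basis $(\phi_j)$, the first $k$ rows of $\Sigma^{1/2}\bX_r^+$ contribute $O(k/n)$ to $\cV_r$. The other rows contribute at most
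\[
\frac1{\nu_r^2}\Bigl\{\sum_{k<j\le r}\gamma_j^2\|g_j\|_2^2+r\Bigl\|\sum_{j>r}\gamma_j^2g_jg_j^\T\Bigr\|_\op\Bigr\}
\lesssim\frac1{t_1^2}\Bigl\{n\sum_{k<j\le r}\gamma_j^2+r(n\gamma_r^2+t_2)\Bigr\}.
\]
Here we used $\nu_r\gtrsim t_1$ from Lemma \ref{lem:cond}, and $O(n)$ applications of \eqref{eq:opnorm}. Finally, $n\gamma_r\le t_1$ implies $(n\gamma_r^2+t_2)/t_1^2\le2/n$. By \eqref{eq:wlow}, this ratio is then at most $8w_j$ for every $j\le r$. The upper bound follows.

\paragraph{Lower bound.}
Under (vii), $X$ is a linear image of a vector with independent standardized sub-Gaussian coordinates. So Lemma \ref{lem:gram} applies to $\sum_jy_jg_jg_j^\T$ for any deterministic weights $y_j\ge0$.

Let $\bar n=C_1n$, with $C_1$ a large integer, and put
\[
\bar t=\sum_{j>\bar n}\gamma_j\le t_1,\qquad\psi_0=\bar n\gamma_{\bar n}^2+\sum_{j>\bar n}\gamma_j^2 .
\]
The weights $(\gamma_j\wedge\gamma_{\bar n})^2$ have sum $\psi_0$ and maximum at most $\psi_0/\bar n$. We apply Lemma \ref{lem:gram} to these weights and to the weights $\gamma_j\1\{j>\bar n\}$. For all unit vectors $u$, it gives
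\begin{equation}\label{eq:tail}
\psi(u)\ge\frac{\psi_0}2,\qquad\Bigl\|\sum_{j>\bar n}\gamma_jg_jg_j^\T-\bar t\,I\Bigr\|_\op\lesssim\sqrt{n\psi_0}.
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:opnorm},
\[
\sum_{j\le\bar n}\gamma_j(g_j^\T u)^2\le\Bigl\{\psi(u)\sum_{j\le\bar n}(g_j^\T u)^2\Bigr\}^{1/2}\lesssim\sqrt{n\psi(u)} .
\]
Taking $u=u_i$ with $i\le r$, we obtain
\begin{equation}\label{eq:nuup}
\nu_i\le\bar t+C\sqrt{n\psi(u_i)} .
\end{equation}

On the other hand, the Gram matrix of $g_1,\dots,g_i$ is at least $(n/2)I$, by \eqref{eq:half} below and $i\le c_0n$. So the $i$th eigenvalue of $\sum_{j\le\bar n}\gamma_jg_jg_j^\T$ is at least $n\gamma_i/2$. By \eqref{eq:tail},
\[
\nu_i\ge\bar t+n\gamma_i/2-C\sqrt{n\psi(u_i)} .
\]
Comparison with \eqref{eq:nuup} yields $\psi(u_i)\gtrsim n\gamma_i^2$. Since $t_2\le\bar n\gamma_i^2+\psi_0$, it follows that $\psi(u_i)\gtrsim n\gamma_i^2+t_2$.

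The function $y\mapsto y/(t_1+C\sqrt{ny})^2$ is nondecreasing, and $n(n\gamma_i^2+t_2)\le(n\gamma_i+t_1)^2$. Thus \eqref{eq:nuup} gives $\psi(u_i)/\nu_i^2\gtrsim w_i$. Summing over $i\le r$ completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:factor}}

We may assume $\xi\ge1$, since otherwise $\bar\omega\ge1$ and (a) and (b) are trivial. Reparametrize so that $\sz=I$. Then $\|\beta\|_2=s\le1/2$ and $\|a\|_2^2\ge\lambda_K$, whence $\varkappa\le\|\Sigma\|_\op/\lambda_K\le2\kappa$.

The vector $\theta_\tau$ minimizes $\EE(X^\T\theta-Z^\T\beta)^2+\tau\|\theta\|_2^2$. Compare it with $\theta^*=A(A^\T A)^{-1}\beta$. Since $\|\beta-A^\T\theta_\tau\|_2\le b(\tau)$,
\[
b(\tau)^2\le\|\theta^*\|_{\sw}^2+2\tau\,\theta^{*\T}(\theta^*-\theta_\tau)\le\frac1\xi+\frac{\tau\,b(\tau)}{\lambda_K}.
\]
Thus $b(\tau)\le\xi^{-1/2}+\tau/\lambda_K$. For $k\ge K$, Weyl's inequalities give $\tau_k\le\|\sw\|_\op+\tr(\sw)/n$. Hence $\eta_r\lesssim\bar\omega$ whenever $k(r)\ge K$.

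\paragraph{Parts (a) and (b).}
We have $t_1\ge\tr(\sw)-n\|\sw\|_\op$, and $\gamma_j\le\|\sw\|_\op$ for $j>K$. By \eqref{eq:w}, $w_j\le1/(n\vee\re(\sw))$ for these $j$. Part (a) follows from Theorems \ref{thm:risk} and \ref{thm:price}.

For (b), recall that $\cV_r\lesssim r/n$. If $c_1$ is small, then \eqref{eq:excess} gives $\cE_r\ge c_*\cV_r/2-C\bar\omega^2$. It remains to note that $\cV_r\ge(r-K)\lambda_{\min}(\sw)/\nu_{K+1}$ for $r>K$, and that $\nu_{K+1}\lesssim(n+p)\|\sw\|_\op$.

\paragraph{Part (c).}
All $o(1)$ terms below are in operator norm and uniform in $r$, on an event of probability tending to one. Put
\[
t=\tr(\sw),\quad G=\bX\bX^\T,\quad M=\bW(I-\Pi_A)\bW^\T,\quad S=\bZ+\bW A(A^\T A)^{-1}.
\]
Then $\bX\Pi_A=SA^\T$ and $G=M+SA^\T AS^\T$. The assumptions imply $\xi\to\infty$. Lemmas \ref{lem:cov} and \ref{lem:gram} give $\|\bW\Pi_A\|_\op^2\lesssim n\|\sw\|_\op$, and then $M=t(I+o(1))$ and $S^\T S=n(I+o(1))$.

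Hence $\nu_K\gtrsim n\lambda_K\gg t$, while $\nu_k=t(1+o(1))$ for $K<k\le n$. In particular $\bX$ has rank $n$, $\omega_r\lesssim\bar\omega$ for all $r\ge K$, and $MG^{-1}=I-P_K+o(1)$.

We have $\cV_r=\|A^\T\bX_r^+\|_F^2+\|\sw^{1/2}\bX_r^+\|_F^2$. Since $\bX_r^+=\bX^\T G^{-1}P_r$,
\[
SA^\T\bX_r^+=(G-M)G^{-1}P_r=P_K+o(1).
\]
The left side has rank at most $K$. Therefore $\|A^\T\bX_r^+\|_F^2=(1+o(1))K/n$. The second term of $\cV_r$ is at most $r\|\sw\|_\op/\nu_n\lesssim r/\re(\sw)$. So $\cV_r\to0$, and Theorem \ref{thm:risk} gives \eqref{eq:factor}.

For \eqref{eq:exact}, note that $\bX_r^+-\bW^\T G^{-1}(P_r-P_K)$ has rank at most $2K$ and squared operator norm $O(1/t)$. After multiplication by $\sw^{1/2}$, its squared Frobenius norm is $O(K/\re(\sw))=o(K/n)$. If $n/\re(\sw^2)\to0$, then $\bW\sw\bW^\T=\tr(\sw^2)(I+o(1))$ by Lemma \ref{lem:gram}. Hence
\[
\|\sw^{1/2}\bW^\T G^{-1}(P_r-P_K)\|_F^2=(1+o(1))(r-K)\tr(\sw^2)/t^2 .
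\]
Thus $\cV_r$ is $1+o(1)$ times the term in braces in \eqref{eq:exact}, and \eqref{eq:excess} completes the proof.\qed

\section{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}[{\citealp[Theorems 1.1 and 2.1]{RV13}}]\label{lem:hw}
Let $x\in\RR^n$ have independent, centered, $\sigma$-sub-Gaussian coordinates of unit variance. There is $c'=c'(\sigma)>0$ such that, for deterministic matrices $D$ and $E$ and all $t>0$,
\begin{align*}
\PP\{|x^\T Dx-\tr(D)|>t\}&\le2\exp\Bigl\{-c'\min\Bigl(\frac{t^2}{\|D\|_F^2},\frac t{\|D\|_\op}\Bigr)\Bigr\},\\
\PP\bigl\{\bigl|\|Ex\|_2-\|E\|_F\bigr|>t\|E\|_\op\bigr\}&\le2\exp(-c't^2).
\end{align*}
\end{lemma}

\begin{lemma}[{\citealp[Theorem 9]{KL17}}]\label{lem:cov}
Let $\bG$ have $n$ independent, identically distributed, centered $\sigma$-sub-Gaussian rows with covariance $\Upsilon$. Let $t\ge1$ and $y=\{\tr(\Upsilon)+t\|\Upsilon\|_\op\}/n$. With probability at least $1-e^{-t}$,
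\[
\|n^{-1}\bG^\T\bG-\Upsilon\|_\op\lesssim\sqrt{y\|\Upsilon\|_\op}+y .
\]
In particular, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:opnorm}
\|\bG\|_\op^2\lesssim\tr(\Upsilon)+n\|\Upsilon\|_\op .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:gram}
Suppose in addition that the rows of $\bG$ are a fixed linear image of vectors with independent standardized $\sigma$-sub-Gaussian coordinates. With probability at least $1-2e^{-n}$,
\[
\|\bG\bG^\T-\tr(\Upsilon)I\|_\op\lesssim\sqrt n\,\|\Upsilon\|_F+n\|\Upsilon\|_\op .
\]
\end{lemma}
\begin{proof}
For a unit vector $u$, the vector $\bG^\T u$ is the same linear image of a vector with independent standardized $\sigma$-sub-Gaussian coordinates. Apply Lemma \ref{lem:hw} to $\|\bG^\T u\|_2^2$, and take a union bound over a $1/4$-net with at most $9^n$ points.
\end{proof}

\begin{lemma}\label{lem:cond}
There is a constant $c_0\in(0,1/2)$ such that, with high probability, for all $1\le k\le2c_0n$,
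\[
\nu_{k+1}\lesssim n\tau_k,\qquad n\Sigma\preceq C(\bX^\T\bX+\nu_kI),\qquad\nu_k\gtrsim t_1 .
\]
\end{lemma}
\begin{proof}
Projecting out the leading $k$ eigenvectors of $\Sigma$ changes $\bX$ by a matrix of rank at most $k$. The first claim thus follows from \eqref{eq:opnorm}.

By Lemma \ref{lem:cov}, there is a constant $c_2\le1/2$ such that, with probability at least $1-e^{-c_2n}$,
\begin{equation}\label{eq:half}
\|n^{-1}\bG^\T\bG-\Upsilon\|_\op\le\tfrac12\qquad\text{if }\|\Upsilon\|_\op\le1\text{ and }\tr(\Upsilon)\le c_2n .
\end{equation}
Put $c_0=c_2/12$. If $\Sigma$ has rank at most $c_2n$, then $t_1=0$, and \eqref{eq:half} applied to the whitened features gives $n\Sigma\preceq2\bX^\T\bX$.

Otherwise, choose $\tau_*>0$ with $\sum_j\gamma_j/(\gamma_j+\tau_*)=c_2n$. The first $n$ terms of this sum show that $\gamma_n\le\tau_*$. The remaining terms then show that $t_1\le n\tau_*$. Apply \eqref{eq:half} to $\bG=\bX(\Sigma+\tau_*I)^{-1/2}$, to get
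\[
n\Sigma\preceq2(\bX^\T\bX+n\tau_*I),\qquad\|\bG\|_\op^2\le3n/2 .
\]
The squared row norms of $\bG$ have mean $c_2n$. By the triangle inequality, their sub-exponential norm is at most a constant times this mean. Bernstein's inequality gives $\|\bG\|_F^2\ge c_2n^2/2$ with high probability. So at least $c_2n/6$ of the $n$ eigenvalues of $\bG\bG^\T$ are at least $c_2n/4$. Since $\bX\bX^\T\succeq\tau_*\bG\bG^\T$, we have $\nu_k\gtrsim n\tau_*$ for $k\le2c_0n$. The last two claims follow.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Anderson(1967)]{And67} Anderson, P. W. (1967). Infrared catastrophe in Fermi gases with local scattering potentials. \emph{Phys. Rev. Lett.} \textbf{18} 1049--1051.

\bibitem[Bartlett et al.(2020)]{BLLT20} Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. \emph{Proc. Natl. Acad. Sci. USA} \textbf{117} 30063--30070.

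\bibitem[Beckermann and Townsend(2017)]{BT17} Beckermann, B. and Townsend, A. (2017). On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} \textbf{38} 1227--1248.

\bibitem[Bing et al.(2021)]{BBSW21} Bing, X., Bunea, F., Strimas-Mackey, S. and Wegkamp, M. (2021). Prediction under latent factor regression: Adaptive PCR, interpolating predictors and beyond. \emph{J. Mach. Learn. Res.} \textbf{22}. arXiv:2007.10050.

\bibitem[Bing and Wegkamp(2023)]{BW23} Bing, X. and Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. \emph{Ann. Statist.} \textbf{51}. Numbering as in arXiv:2210.12862.

\bibitem[Bing and Wegkamp(2024)]{BW24} Bing, X. and Wegkamp, M. (2024). Interpolating discriminant functions in high-dimensional Gaussian latent mixtures. \emph{Biometrika} \textbf{111}. We refer to the preprint arXiv:2210.14347.

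\bibitem[Bunch et al.(1978)]{BNS78} Bunch, J. R., Nielsen, C. P. and Sorensen, D. C. (1978). Rank-one modification of the symmetric eigenproblem. \emph{Numer. Math.} \textbf{31} 31--48.

\bibitem[Dhillon et al.(2013)]{DFKU13} Dhillon, P. S., Foster, D. P., Kakade, S. M. and Ungar, L. H. (2013). A risk comparison of ordinary least squares vs ridge regression. \emph{J. Mach. Learn. Res.} \textbf{14} 1505--1511.

\bibitem[Efron(1975)]{Efron75} Efron, B. (1975). The efficiency of logistic regression compared to normal discriminant analysis. \emph{J. Amer. Statist. Assoc.} \textbf{70} 892--898.

\bibitem[Green and Romanov(2024)]{GR24} Green, A. and Romanov, E. (2024). The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

\bibitem[Hucker and Wahl(2023)]{HW23} Hucker, L. and Wahl, M. (2023). A note on the prediction error of principal component regression in high dimensions. \emph{Theory Probab. Math. Statist.} \textbf{109} 37--53.

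\bibitem[Knowles and Yin(2017)]{KY17} Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields} \textbf{169} 257--352.

\bibitem[Koltchinskii and Lounici(2017)]{KL17} Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} \textbf{23} 110--133.

\bibitem[Liao et al.(2026)]{LTWX26} Liao, Y., Tong, X., Wang, W. and Xiu, D. (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

\bibitem[Rudelson and Vershynin(2013)]{RV13} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} \textbf{18}, no. 82.

\bibitem[Tsigler et al.(2025)]{TCFB25} Tsigler, A., Chamon, L. F. O., Frei, S. and Bartlett, P. L. (2025). Benign overfitting and the geometry of the ridge regression solution in binary classification. arXiv:2503.07966.

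\end{thebibliography}}
\end{document}
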